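# A Short Proof of Behavior Containment for Koopman-like Lifted Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Aspeel and Ozay on discrete-time lifted systems with common output and input sets: simulation, in their sense, implies containment of the open-loop behaviors, and of the closed-loop behaviors under any common output-feedback policy. The dynamics may be set-valued, may block, and may leave the domain. Blocking is treated as a step out of the domain, so that one recursion both builds the simulating solution and makes it maximal.

**Keywords:** Simulation relation, Lifted system, Behavior containment, Nonlinear control.

## 1. Introduction

A nonlinear system is often easier to control once its state has been mapped into a larger space where the dynamics is close to linear. This idea goes back to Koopman (1931). It underlies the predictive controllers of Korda and Mezić (2018) and the reachability method of Balim et al. (2023). To compare such models, Aspeel and Ozay (2024) defined lifted systems and a simulation preorder between them. Their main theorem states that simulation implies containment of behaviors, so that guarantees obtained on a model carry over to every system that it simulates.

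Proofs of this kind copy a trajectory one step at a time. The method originates with Milner (1971); see Lynch and Vaandrager (1995) for automata and Tabuada (2009) for control systems. In Calbert et al. (2024, Thm. 1), for instance, a short induction suffices because the systems are non-blocking and trajectories need not be maximal. The behavior of a lifted system, however, consists of *maximal* solutions. These may end by blocking, as in Reissig et al. (2017), or by being able to leave the domain. The proof of Aspeel and Ozay, the only one we know for their statement, therefore has a second stage that establishes maximality case by case. Urabe and Hasuo (2018) treat finite and infinite traces together for systems with explicit termination, by means of a coalgebraic trace semantics.

*Contribution:* We prove the containment results of Aspeel and Ozay (2024, Thms. 3 and 4, Cor. 5) under their original hypotheses, without the second stage and without using any earlier result. Each finite maximal solution is prolonged by one step that leaves the domain. Copying this step, like any other, already makes the copy maximal. The recursion is the classical one, and sending blocked states to an extra state is a standard device (Baier and Katoen, 2008, Ch. 3; van Glabbeek et al., 2009). Our contribution is to place that state outside the domain and to let the recursion run through the exit.

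*Notation:* We write $f:A\rightrightarrows B$ for a set-valued map. The image of a set under such a map is the union of the images of its elements. For $T\in\{1,2,\dots,\infty\}$, $[0;T[$ is the set of integers $t$ with $0\le t<T$. The set of finite sequences in $A$ is $A^*$, and the set of finite or infinite ones is $A^\infty$.

## 2. Background on Lifted Systems and Behaviors

This section recalls the setting of Aspeel and Ozay (2024). An output set $\mathcal X\subseteq\mathbb R^{n_{\mathcal X}}$ and an input set $\mathcal U$ are fixed throughout.

**Definition 1.** A *lifted system* $\mathsf{LS}_{\mathcal Y}$ over $(\mathcal X,\mathcal U)$ consists of

- a lifting function $\psi_{\mathcal Y}:\mathbb R^{n_{\mathcal X}}\to\mathbb R^{n_{\mathcal Y}}$,
- a dynamics $f_{\mathcal Y}:\mathbb R^{n_{\mathcal Y}}\times\mathcal U\rightrightarrows\mathbb R^{n_{\mathcal Y}}$,
- an output map $g_{\mathcal Y}:\mathbb R^{n_{\mathcal Y}}\to\mathbb R^{n_{\mathcal X}}$ with $g_{\mathcal Y}\circ\psi_{\mathcal Y}=\mathrm{id}$.

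Its *domain* is $\mathcal D_{\mathcal Y}:=\{y\in\mathbb R^{n_{\mathcal Y}}\mid g_{\mathcal Y}(y)\in\mathcal X\}$.

**Definition 2.** Signals $x,u,y$ on $[0;T[$, with values in $\mathcal X$, $\mathcal U$ and $\mathbb R^{n_{\mathcal Y}}$, form a *solution* of $\mathsf{LS}_{\mathcal Y}$ if
$$
\begin{aligned}
y(0)&=\psi_{\mathcal Y}(x(0)),\\
y(t+1)&\in f_{\mathcal Y}(y(t),u(t)) &&\text{for } t+1<T,\\
x(t)&=g_{\mathcal Y}(y(t)) &&\text{for } t<T.
\end{aligned}
$$
The solution is *maximal* if one of the following holds:

- (i) $T=\infty$;
- (ii) $T<\infty$ and $f_{\mathcal Y}(y(T-1),u(T-1))=\emptyset$;
- (iii) $T<\infty$ and $g_{\mathcal Y}\big(f_{\mathcal Y}(y(T-1),u(T-1))\big)\not\subseteq\mathcal X$.

Behaviors record only the outputs and inputs of maximal solutions.

**Definition 3.** The *behavior* $\mathcal B[\mathsf{LS}_{\mathcal Y}]$ is the set of pairs $(x,u)$ such that $(x,u,y)$ is a maximal solution for some $y$. For a policy $\pi:\mathcal X^*\to\mathcal U$, the *closed-loop behavior* $\mathcal B_\pi[\mathsf{LS}_{\mathcal Y}]$ consists of those pairs in $\mathcal B[\mathsf{LS}_{\mathcal Y}]$ that obey $u(t)=\pi(x(0),\dots,x(t))$ at all their times $t$. For a *specification* $S\subseteq(\mathcal X\times\mathcal U)^\infty$, the notation $\mathsf{LS}_{\mathcal Y}\models_\pi S$ means $\mathcal B_\pi[\mathsf{LS}_{\mathcal Y}]\subseteq S$.

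## 3. Simulations and Containment of Behaviors

We recall the simulation relation (Subsection 3.1), restate blocking as an exit from the domain (Subsection 3.2), and prove the containment results (Subsection 3.3).

### 3.1 Simulation between lifted systems

**Definition 4** (Aspeel and Ozay, 2024, Def. 9). Let $\mathsf{LS}_{\mathcal Y}$ and $\mathsf{LS}_{\mathcal Z}$ be lifted systems over $(\mathcal X,\mathcal U)$. Then $\mathsf{LS}_{\mathcal Z}$ *simulates* $\mathsf{LS}_{\mathcal Y}$, written $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}$, if some map $\rho:\mathbb R^{n_{\mathcal Z}}\rightrightarrows\mathbb R^{n_{\mathcal Y}}$ satisfies
$$
\forall x\in\mathcal X:\quad \psi_{\mathcal Y}(x)\in\rho(\psi_{\mathcal Z}(x)),\tag{1a}
$$
$$
\forall (z,u)\in\mathcal D_{\mathcal Z}\times\mathcal U:\quad f_{\mathcal Y}(\rho(z),u)\subseteq\rho(f_{\mathcal Z}(z,u)),\tag{1b}
$$
$$
\forall z\in\mathbb R^{n_{\mathcal Z}}:\quad g_{\mathcal Y}(\rho(z))\subseteq\{g_{\mathcal Z}(z)\},\tag{1c}
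$$
$$
\forall (z,u)\in\mathcal D_{\mathcal Z}\times\mathcal U,\ \forall y\in\rho(z):\quad f_{\mathcal Y}(y,u)=\emptyset\ \Rightarrow\ f_{\mathcal Z}(z,u)=\emptyset.\tag{1d}
$$

Condition (1c) is not restricted to the domain: related states have equal outputs even when these lie outside $\mathcal X$. This is why an exit can be copied.

### 3.2 Blocking as leaving the domain

In each system, add a new state $\bot$ with output $g(\bot):=\bot\notin\mathcal X$. For $y\neq\bot$, put
$$
F(y,u):=\begin{cases}f(y,u)&\text{if } f(y,u)\neq\emptyset,\\ \{\bot\}&\text{otherwise.}\end{cases}
$$
Cases (ii) and (iii) of Definition 2 become one:

**(M)** A solution with $T<\infty$ is maximal if and only if some state in $F(y(T-1),u(T-1))$ has its output outside $\mathcal X$.

Set $\rho(\bot):=\{\bot\}$, so that (1c) also holds at $\bot$. Conditions (1b) and (1d) become one as well:
$$
\forall (z,u)\in\mathcal D_{\mathcal Z}\times\mathcal U:\quad F_{\mathcal Y}(\rho(z),u)\subseteq\rho(F_{\mathcal Z}(z,u)).\tag{2}
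$$
Indeed, let $y\in\rho(z)$. If $f_{\mathcal Y}(y,u)\ne\emptyset$, then $F_{\mathcal Y}(y,u)\subseteq\rho(F_{\mathcal Z}(z,u))$ by (1b), because $f_{\mathcal Z}\subseteq F_{\mathcal Z}$. Otherwise both sets equal $\{\bot\}$, by (1d).

### 3.3 Containment of behaviors

We begin with the open-loop behaviors.

**Theorem 1.** *Let $\mathsf{LS}_{\mathcal Y}$ and $\mathsf{LS}_{\mathcal Z}$ be lifted systems over $(\mathcal X,\mathcal U)$. If $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}$, then $\mathcal B[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B[\mathsf{LS}_{\mathcal Z}]$.*

**Proof.** Let $(x,u,y)$ be a maximal solution of $\mathsf{LS}_{\mathcal Y}$ on $[0;T[$. If $T<\infty$, use (M) to append a state $y(T)\in F_{\mathcal Y}(y(T-1),u(T-1))$ with output outside $\mathcal X$. We construct a sequence $z$, as long as $y$, with $y(t)\in\rho(z(t))$. By (1c), $z(t)$ then has the same output as $y(t)$.

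By (1a), we may take $z(0):=\psi_{\mathcal Z}(x(0))$. Given $z(t)$ with $t<T$, its output is $x(t)\in\mathcal X$. Hence (2) applies and provides $z(t+1)\in F_{\mathcal Z}(z(t),u(t))$ with $y(t+1)\in\rho(z(t+1))$.

On $[0;T[$, the sequence $z$ has output $x$, so it avoids $\bot$ and $(x,u,z)$ is a solution of $\mathsf{LS}_{\mathcal Z}$. This solution is maximal by (M), since for finite $T$ the output of $z(T)$ is outside $\mathcal X$. ∎

The closed-loop case follows for the same reason as in the original paper.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathcal B_\pi[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B_\pi[\mathsf{LS}_{\mathcal Z}]$ for every policy $\pi:\mathcal X^*\to\mathcal U$.*

**Proof.** Apply Theorem 1. Whether a pair $(x,u)$ obeys $\pi$ does not depend on the system that produces it. ∎

In particular, specifications are inherited.

**Corollary 3.** *Under the assumptions of Theorem 1, $\mathsf{LS}_{\mathcal Z}\models_\pi S$ implies $\mathsf{LS}_{\mathcal Y}\models_\pi S$ for every policy $\pi$ and specification $S$.*

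**Proof.** We have $\mathcal B_\pi[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B_\pi[\mathsf{LS}_{\mathcal Z}]\subseteq S$. ∎

## 4. Discussion

The original proof first establishes and iterates a one-step statement that carries two invariants, relatedness and equality of outputs. It then goes through cases (i)–(iii). For case (iii) it returns to (1b) and (1c), with two further chains of inclusions.

The proof above carries one invariant, and both kinds of termination are the last step of the same recursion. The price is the state $\bot$ and the two-line check of (2). Each of (1a)–(1d) serves a single purpose, and the identity $g\circ\psi=\mathrm{id}$, which the original proof invokes at time $0$, is not needed.

**Remark 1.** Since $\rho$ relates $\bot$ only to itself, (2) is equivalent to (1b) and (1d) together. This also shortens the proof that $\preceq$ is transitive (Aspeel and Ozay, 2024, Thm. 2). Let $\rho$ witness $\mathsf{LS}_1\preceq\mathsf{LS}_2$ and let $\sigma$ witness $\mathsf{LS}_2\preceq\mathsf{LS}_3$. Conditions (1a) and (1c) pass directly to $\rho\circ\sigma$. For $(z,u)\in\mathcal D_3\times\mathcal U$, (1c) gives $\sigma(z)\subseteq\mathcal D_2$, and so
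$$
F_1(\rho(\sigma(z)),u)\subseteq\rho(F_2(\sigma(z),u))\subseteq\rho(\sigma(F_3(z,u))).
$$

What remains of the proof of Theorem 1 is a sequence of dependent choices. No proof can avoid such choices altogether, because the theorem implies the principle of dependent choice for real numbers. That principle is not provable in Zermelo–Fraenkel set theory without choice (ZF), if ZF is consistent (Jech, 1973, Ch. 5). The following observation may well be folklore, and it is not used above.

**Proposition 4.** *In ZF, Theorem 1 implies the following. If $A\subseteq\mathbb R$, $a_0\in A$, and $Q:A\rightrightarrows A$ has nonempty values, then there is an infinite sequence $a_0,a_1,\dots$ with $a_{t+1}\in Q(a_t)$ for all $t$.*

**Proof.** Take $\mathcal X=\mathbb R$ and $\mathcal U=\{0\}$. Define $\mathsf{LS}_{\mathcal Y}$ by $\psi_{\mathcal Y}=g_{\mathcal Y}=\mathrm{id}$ and $f_{\mathcal Y}(y,0)=\{y\}$. Define $\mathsf{LS}_{\mathcal Z}$ on $\mathbb R^2$ by
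$$
\psi_{\mathcal Z}(x)=(x,a_0),\qquad g_{\mathcal Z}(x,a)=x,\qquad f_{\mathcal Z}((x,a),0)=\{x\}\times Q(a),
$$
where $Q(a):=\emptyset$ for $a\notin A$. Let $\rho(x,a)$ be $\{x\}$ if $a\in A$, and empty otherwise.

Conditions (1a) and (1c) are immediate, and (1d) is vacuous. In (1b), both sides equal $\{x\}$ if $a\in A$, and the left side is empty otherwise. The infinite zero signal belongs to $\mathcal B[\mathsf{LS}_{\mathcal Y}]$, hence to $\mathcal B[\mathsf{LS}_{\mathcal Z}]$. The second coordinates of a corresponding solution of $\mathsf{LS}_{\mathcal Z}$ form the required sequence. ∎

## 5. Conclusion and Future Directions

For lifted systems with common output and input sets, simulation implies containment of open- and closed-loop behaviors by a single recursion. Once blocking counts as an exit, maximality can be read from the outputs, and the outputs are what a simulation preserves. We have not addressed the numerical verification of the relation. A natural next question is whether the same approach helps in continuous time, where a solution may also end by escaping in finite time.
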